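# Time-Consistent Strategy Synthesis for Stochastic Rabin Games with Discounted Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller can win a Rabin game almost surely and be nearly optimal for a discounted reward simply by postponing every costly obligation. We consider the requirement that rules this out: the strategy must be $\varepsilon$-optimal after *every* history. For finite turn-based stochastic games we determine the infimum $\varepsilon^*$ of the tolerances that almost-sure winning strategies can meet, allowing randomization and arbitrary memory. It is a computable rational number of polynomial size. With $k$ Rabin pairs, a randomized strategy with $k+1$ memory states meets every $\varepsilon>\varepsilon^*$, and $k$ states do not suffice in general. The results extend to any given state-dependent floor on the continuation value. Comparing the optimal margin over the floor with a threshold is NP-complete. For parity conditions it is in NP $\cap$ coNP and reduces to quasi-polynomially many discounted games. We do not decide whether $\varepsilon^*$ itself is attained, and we show that attaining it can require infinite memory.

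## 1 Introduction

Reactive synthesis often combines a logical task, given as a Rabin condition, with a discounted reward that measures how well the task is performed. The two objectives concern different parts of a run. The Rabin condition ignores every finite prefix, while the reward is almost determined by one. The system can therefore optimize the reward for a long time and then disregard it for ever. This is nearly optimal at the start and may be very poor afterwards.

Wen and Topcu [16] identified this defect. They asked for almost-sure winning strategies whose future reward stays $\varepsilon$-optimal throughout the run, and sought them among memoryless strategies. They characterized the games in which memoryless solutions exist for all $\varepsilon>0$ at once. In the remaining games their algorithm returns a postponing strategy, and they point out that it may miss a solution for the given $\varepsilon$.

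**Example 1.** The system owns three states $s,b,u$, and the only Rabin pair is $(\{b\},\{s\})$. At $s$ it can *pay*, moving to $u$, or *skip*, moving to $b$ and then to $u$. At $u$ it can wait or return to $s$. Paying has reward $0$, and every other move has reward $1$.

By skipping for a long time and then paying for ever, the system wins and gets arbitrarily close to the value $1/(1-\gamma)$. Yet every almost-sure winning strategy is, at some time, at least about one unit short of this value (Remark 1). This shortfall is the cost of correctness, and the value at the start does not reveal it.

We compute this cost exactly. The main difficulty is that the best strategies are not memoryless. The system commits to staying in smaller and smaller regions in order to win, and it must know which commitments to abandon when the environment makes a concession.

**Related work.** Discounted rewards under $\omega$-regular constraints are treated in [15, 16] and, for Markov decision processes, by Hahn et al. [10], who also note that postponement is unsatisfactory. Outside the memoryless case of [16], their guarantees concern the start of the run. Mean-payoff parity games [7] avoid the issue, because mean payoff is prefix-independent. Strategies that are $\varepsilon$-optimal in all subgames are known to exist for large classes of single payoffs [9, 13], without a separate almost-sure constraint. Floors on continuation values appear, without a logical objective, as participation constraints [17].

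We borrow several ideas. Promised continuation values serve as state variables in repeated games [1]. Mixing an optimal action with a rare winning action comes from [16]. The combinatorial part of our ranking trees is a stochastic version of Rabin measures [12] and attractor decompositions [18]. The shape of the fixpoint formula in Section 6 follows [3]. What is new is the hierarchy of discounted games attached to these objects, and the proof that it bounds all strategies.

**Contribution.** We work with a floor $t(s)$ on the continuation value at each state. Taking the optimal value as the floor gives the problem above.

1. The best margin over the floor, among all almost-sure winning strategies, is a maximum over finitely many trees of polynomial size. Strategies with $k+1$ memory states approach it (Theorem 1). The threshold problem is NP-complete, like Rabin games without rewards (Theorem 2).
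2. The bound $k+1$ is tight (Theorem 3). The condition of [16] characterizes $\varepsilon^*=0$ even when infinite memory is allowed (Theorem 4). The memoryless problem for a given $\varepsilon$ is NP-hard already for one pair (Proposition 1).
3. For parity conditions the threshold problem is in NP $\cap$ coNP, and synthesis takes quasi-polynomial time given a solver for discounted games (Theorem 5).

## 2 Preliminaries

**Turn-based Rabin game.** A game $G$ has a set $S=S_{\rm sys}\uplus S_{\rm env}$ of $n$ states and a nonempty set $I$ of initial states. Each state has a finite nonempty set $A(s)\subseteq A$ of actions. Action $a$ draws the next state from a distribution $T(s,a)$ with support ${\rm Post}(s,a)$. For $X\subseteq S$ put
$$A_X(s)=\{a\in A(s):{\rm Post}(s,a)\subseteq X\}.$$

There are $k$ Rabin pairs $(E_i,F_i)$. A set $C\subseteq S$ is *winning* if it avoids $E_i$ and meets $F_i$ for some $i$. A run is winning if the set of states it visits infinitely often is winning. In a *parity game*, states have priorities in $\{1,\dots,2k+1\}$, the set $F_i$ consists of the states of priority $2i$, and $E_i$ of those of smaller priority.

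**Strategy.** A history is a finite sequence $s_0a_0\cdots s_m$. A strategy maps each history ending in a state of its player to a distribution on actions. A finite-memory strategy chooses this distribution from the current state and a memory state. It updates the memory deterministically from the state and the action played.

A system strategy $\sigma$ is *almost-sure winning* if, from each initial state and against each environment strategy, the run is winning with probability one. A *$\sigma$-history* is a history from $I$ that has positive probability under $\sigma$ and some environment strategy.

**Discounted reward.** Rewards $R(s,a,s')$ lie in $[0,R_{\max}]$, and $\gamma\in(0,1)$. Put $M=R_{\max}/(1-\gamma)$ and
$$Q(s,a,v)=\sum_{s'\in{\rm Post}(s,a)}T(s,a)(s')\big(R(s,a,s')+\gamma v(s')\big).$$
The *continuation value* $v_\sigma(h)\in[0,M]$ is the infimum, over environment strategies, of the expected reward collected after $h$, with discounting restarted at $h$.

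Let $h$ be a $\sigma$-history ending in $s$, and write $v_{ha}(s')=v_\sigma(has')$. The environment can respond nearly optimally after the next step, so
$$
\begin{aligned}
v_\sigma(h)&\le Q(s,a,v_{ha})\quad\text{for all }a&&\text{if }s\in S_{\rm env},\\
v_\sigma(h)&\le \textstyle\sum_a\sigma(h)(a)\,Q(s,a,v_{ha})&&\text{if }s\in S_{\rm sys}.
\end{aligned}\tag{1}
$$
In complexity statements all numbers are rational and written in binary.

**End components.** An *end component* of a finite Markov decision process (MDP) is a set of nodes, with a nonempty set of choices at each, that is closed and strongly connected under these choices. We use two known facts.

**Lemma 1.**

1. [2] In a finite MDP whose nodes are labelled by states, all strategies produce a winning run almost surely if and only if every reachable end component has a winning set of labels.
2. [6] In a finite turn-based stochastic Rabin game, one deterministic memoryless strategy wins almost surely from all states from which the system can do so.

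## 3 Problem Formulation

Fix a *floor* $t:S\to\mathbb R$. The *margin* of $\sigma$ is
$$\inf\{\,v_\sigma(h)-t(s): h\text{ is a $\sigma$-history ending in }s\,\}.$$
Let $m^*$ be the supremum of the margins of all almost-sure winning strategies, with $m^*=-\infty$ if there are none.

The principal case is $t=V^*$, where $V^*(s)$ is the supremum of the values of strategies that win almost surely from $s$. By [16], $V^*$ is the value of the discounted game restricted to the almost-sure winning region. States outside this region are never visited, so their floor is irrelevant. In this case we call the negated margin the *regret* and write $\varepsilon^*=-m^*$. A strategy has regret at most $\varepsilon$ exactly when it is $\varepsilon$-optimal after every history.

**Problem 1.** Compute $m^*$. In particular, decide whether $m^*\ge0$. Other thresholds are obtained by shifting $t$.

**Problem 2.** Given $\eta>0$, synthesize an almost-sure winning strategy with margin at least $m^*-\eta$ and little memory.

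Section 4 solves both problems for Rabin games. Section 5 studies memory, and Section 6 gives a faster algorithm for parity games.

## 4 Time-Consistent Almost-Sure Winning Strategies

**Ranking trees.** Consider a finite ordered tree whose root $r$ is an inner node and whose leaves are distinct states. Let $X_\alpha$ be the set of leaves below the inner node $\alpha$, and let $p(s)$ be the parent of the leaf $s$. Each inner node $\alpha\neq r$ carries a Rabin pair $(E_\alpha,F_\alpha)$. Put $E_r=F_r=\emptyset$.

The *anchor* of an action $a$ at a leaf $s$ is the deepest inner node $\alpha$ with $\{s\}\cup{\rm Post}(s,a)\subseteq X_\alpha$. The action is *progressive* if its anchor $\alpha$ exists and one of the following holds:

- $s\in F_\alpha$;
- some successor lies in a child of $\alpha$ that precedes the child containing $s$. Here a leaf contains itself.

**Definition 1.** The tree is a *ranking tree* if:

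- **(T1)** $I\subseteq X_r$, and for each inner $\alpha\ne r$, the set $X_\alpha$ avoids $E_\alpha$ and $X_\alpha\cap F_\alpha$ is a nonempty set of children of $\alpha$;
- **(T2)** every action at an environment leaf is progressive;
- **(T3)** every system leaf $s$ has a progressive action $c(s)$ with anchor $p(s)$.

By (T1), no pair repeats along a branch. Hence inner nodes have depth at most $k$, there are at most $n(k+1)$ of them, and there are finitely many ranking trees.

We attach a discounted game to each inner node. Write $A_\alpha=A_{X_\alpha}$, and let $\alpha^-$ be the parent of $\alpha$. Define $V_\alpha:X_\alpha\to[0,M]$, from the root downwards, by
$$V_\alpha(s)=\min\Big\{V_{\alpha^-}(s),\ \operatorname*{opt}_{a\in A_\alpha(s)}Q(s,a,V_\alpha)\Big\}.\tag{2}$$
Here opt is max at system states and min at environment states, $\min\emptyset=\infty$, and $V_{r^-}\equiv M$. At a system state, $A_\alpha(s)$ contains $c(s)$.

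The right side of (2) is a monotone $\gamma$-contraction. So the solution is unique, and it dominates every real function that satisfies (2) with $\le$ in place of $=$.

Intuitively, $V_\alpha$ is what the system can promise while committed to $X_\alpha$. If the environment risks leaving $X_\alpha$, the commitment is lifted and the value of an ancestor becomes available. The *value* of a ranking tree $\mathcal T$ is
$${\rm val}(\mathcal T)=\min_{\alpha}\ \min_{s\in X_\alpha}\big(V_\alpha(s)-t(s)\big).$$

**From trees to strategies.** The next lemma contains the qualitative argument.

**Lemma 2.** Let $C$ be a nonempty set of leaves of a ranking tree that is not winning. Suppose each $s\in C$ has a nonempty set $B(s)\subseteq A_C(s)$ of progressive actions. Then some inner node $\beta$ satisfies $\emptyset\ne C\cap X_\beta\ne C$ and $B(s)\subseteq A_\beta(s)$ for all $s\in C\cap X_\beta$.

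*Proof.* Let $\alpha$ be the deepest inner node with $C\subseteq X_\alpha$. The set $C$ avoids $E_\alpha$ and is not winning, so it avoids $F_\alpha$. Let $\beta$ be the first child of $\alpha$ that meets $C$. Take $s\in C$ in $\beta$ and $a\in B(s)$.

The anchor of $a$ is $\alpha$ or lies below it. It is not $\alpha$, since $s\notin F_\alpha$ and no successor lies in an earlier child. Thus $\beta$ is an inner node and $a\in A_\beta(s)$. Finally, $C\not\subseteq X_\beta$ by the choice of $\alpha$. ∎

For a system state $s\in X_\alpha$, let $g_\alpha(s)\in A_\alpha(s)$ maximize $Q(s,a,V_\alpha)$. For $\rho\in(0,1)$ we define a strategy $\sigma_\rho$. It keeps a *mode*, which is an inner node above the current state and is initially $r$. In state $s$ and mode $\alpha$:

- If $s\in S_{\rm sys}$, it plays $g_\alpha(s)$ with probability $1-\rho$ and $c(s)$ with probability $\rho$. If the action played differs from $g_\alpha(s)$, the mode becomes $p(s)$. Otherwise it stays $\alpha$.
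- If $s\in S_{\rm env}$ and the environment plays $a$, the mode becomes the shallower of $\alpha$ and the anchor of $a$.

The next state always lies below the new mode. Since the state and the depth determine the mode, $k+1$ memory states suffice.

**Lemma 3.** The strategy $\sigma_\rho$ is almost-sure winning and has margin at least ${\rm val}(\mathcal T)-\rho M/(1-\gamma)$.

*Proof.* Give the pair $(s,\alpha)$ the promise $V_\alpha(s)$. If the environment plays $a$ and the new mode is $\beta$, then (2) gives
$$V_\alpha(s)\le V_\beta(s)\le Q(s,a,V_\beta).$$
At a system state, $V_\alpha(s)\le Q(s,g_\alpha(s),V_\alpha)$, and playing $c(s)$ loses at most $\rho M$ in expectation. So in every step, the expected reward plus the discounted next promise is at least the current promise minus $\rho M$. Iterating this inequality proves the bound on the margin.

Now let $D$ be an end component of the MDP that $\sigma_\rho$ induces on pairs $(s,\alpha)$. Suppose its set $C$ of states is not winning. Apply Lemma 2 with $B(s)=\{c(s)\}$ at system states, and with the actions used by $D$ at environment states. This gives a node $\beta$. Call a mode *inside* if it is $\beta$ or lies below $\beta$.

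Suppose some pair of $D$ has an inside mode. At such a pair, the environment actions of $D$ have inside anchors, and system moves keep the mode inside. So these pairs are closed in $D$.

Suppose instead that no pair of $D$ has an inside mode. Then $g_\alpha(s)=c(s)$ at every system pair $(s,\alpha)\in D$ with $s\in X_\beta$, since otherwise the inside mode $p(s)$ would occur. So the pairs with state in $X_\beta$ are closed in $D$.

In both cases strong connectivity gives $C\subseteq X_\beta$, a contradiction. Lemma 1(1) completes the proof. ∎

**From arbitrary strategies to finite witnesses.** For the converse we first make a strategy finite. Rounding its probabilities is not enough, because almost-sure winning may depend on probabilities that tend to zero. We therefore round them at random and then apply Lemma 1(2).

**Definition 2.** An *$\eta$-witness* is a finite MDP whose nodes $q$ carry a state $[q]$ and a promise $x(q)\in[0,M]$. If $[q]\in S_{\rm env}$, the choices at $q$ are the actions in $A([q])$. If $[q]\in S_{\rm sys}$, there is one choice, which draws an action from a fixed distribution. After action $a$, the next node $q'$ is drawn so that $[q']$ has law $T([q],a)$. We require:

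- **(W1)** every initial state labels a node, and $x(q)\ge t([q])-\eta$ for all $q$;
- **(W2)** $x(q)\le\mathbb E\big[R([q],a,[q'])+\gamma x(q')\big]+\eta$ for every choice at every node $q$;
- **(W3)** every end component has a winning set of labels.

**Lemma 4.** If an almost-sure winning strategy $\sigma$ has nonnegative margin, then an $\eta$-witness exists for every $\eta>0$.

*Proof.* Let $y(h)$ be $v_\sigma(h)$ rounded down to a multiple of $\eta/2$. Fix an integer $N\geq1$ with $|A|M/N\le\eta/2$.

For a $\sigma$-history $h$ ending in a system state, consider the polytope of distributions $d$ with
$$\lfloor N\sigma(h)(a)\rfloor\le Nd(a)\le\lceil N\sigma(h)(a)\rceil\quad\text{for all }a.$$
At a vertex, all coordinates but at most one are at a bound, and the coordinates sum to one. So the vertices have entries in $\frac1N\mathbb Z$. Their supports lie in that of $\sigma(h)$, and $\sigma(h)$ is a convex combination of them.

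An *offer of $h$* consists of such a vertex $d$ and the map $(a,s')\mapsto y(has')$, defined wherever $has'$ is a $\sigma$-history. If $h$ ends in an environment state, the offer consists of the map alone. There are finitely many offers in total. By (1), every offer of $h$ satisfies the inequality in (W2), with $y(h)$ as current promise and $y(has')$ as next promises. Indeed, rounding the values costs at most $\eta/2$, and replacing $\sigma(h)$ by $d$ costs at most $|A|M/N$.

Build a finite turn-based game $G'$. Its main states are the pairs $(s,y(h))$, where $h$ is a $\sigma$-history ending in $s$. At $(s,y)$, the system selects an offer of any history that gives this pair. The action $a$ is then drawn from $d$ if $s\in S_{\rm sys}$, and chosen by the environment otherwise. Finally $s'$ is drawn from $T(s,a)$, and the offer determines the next pair. Auxiliary states record the offer and the action. The Rabin pairs are lifted to the main states.

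In $G'$ the system can track the history $h$ of $G$ and select an offer of $h$ at random, so that $d$ averages to $\sigma(h)$. Fix any environment strategy in $G'$. Conditionally on the projected history $h$, the system's action has law $\sigma(h)$. Hence the projected run is distributed as a run of $\sigma$ against some randomized environment strategy, and it is winning almost surely.

By Lemma 1(2), the system also wins with a fixed offer at each main state. Fix these offers, keep the main states reachable from the pairs $(s,y(s))$ with $s\in I$, and put $x(s,y)=y$. The margin of $\sigma$ gives (W1), the offers satisfy (W2), and Lemma 1(1) gives (W3). ∎

**From witnesses to trees.** We now compress a witness of any size.

**Lemma 5.** From an $\eta$-witness one can compute in polynomial time a ranking tree of value at least $-\eta-\eta/(1-\gamma)$. The tree depends only on the labelled transition graph of the witness.

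*Proof.* Subtract $\eta/(1-\gamma)$ from all promises. Then (W2) holds without the error term.

Call a set $P$ of nodes, with label set $[P]$, *closed* if it contains all successors of its system nodes, and all successors of its environment nodes $q$ under actions in $A_{[P]}([q])$. We give each inner node $\alpha$ a closed set $P_\alpha$ with $[P_\alpha]=X_\alpha$. The root receives all nodes.

To create the children of $\alpha$, set $L=X_\alpha$ and repeat the following until $L$ is empty.

**(a)** Look for a state $s\in L$ of one of these kinds:

- a state of $F_\alpha$;
- a system state with $A_\alpha(s)\ne A_L(s)$;
- an environment state with $A_L(s)=\emptyset$.

If there is one, append it as a leaf and remove it from $L$.

**(b)** Otherwise, consider the nodes of $P_\alpha$ with labels in $L$, and restrict the environment to the actions $A_L$. Since (a) does not apply and $P_\alpha$ is closed, every such node retains a choice and no transition leaves this set. Take a bottom strongly connected component $P'$. It is closed and is an end component. By (W3), $[P']$ avoids $E_i$ and meets $F_i$ for some $i$. Append an inner child $\beta$ with this pair and $P_\beta=P'$. Create its children recursively, and remove $[P']$ from $L$.

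Step (b) is used only after all states of $F_\alpha$ have been removed. This gives (T1), and so the recursion has depth at most $k$.

For (T3), let $s$ be a system leaf appended at $\alpha$. If $s\in F_\alpha$, take any action played at a node of $P_\alpha$ labelled $s$. Otherwise take an action in $A_\alpha(s)\setminus A_L(s)$. It has a successor in $X_\alpha\setminus L$, hence in an earlier child.

For (T2), let $a$ be an action at an environment leaf $s$. Its anchor $\alpha$ exists, because the witness allows all environment actions. Suppose $s\notin F_\alpha$, and consider $L$ at the time the child of $\alpha$ containing $s$ was appended. If that child is $s$, then $A_L(s)=\emptyset$. If it is an inner node $\beta$, then $A_L(s)\subseteq A_\beta(s)$ by (b), whereas $a\notin A_\beta(s)$. In both cases $a\notin A_L(s)$, so $a$ has a successor in an earlier child.

Finally, put
$$y_\alpha(s)=\max\{x(q):q\in P_\alpha,\ [q]=s\}.$$
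Closedness and (W2) give $y_\alpha(s)\le\operatorname{opt}_{a\in A_\alpha(s)}Q(s,a,y_\alpha)$. Moreover $y_r\le M$, and by induction $y_\alpha\le y_{\alpha^-}\le V_{\alpha^-}$. So $y_\alpha$ satisfies (2) with $\le$, and $V_\alpha\ge y_\alpha\ge t-\eta-\eta/(1-\gamma)$. ∎

**Connecting the two directions.** The three constructions give the main result.

**Theorem 1.** In a finite turn-based stochastic game with $k$ Rabin pairs, and for every floor,
$$m^*=\max\{{\rm val}(\mathcal T):\mathcal T\text{ is a ranking tree}\},$$
where $\max\emptyset=-\infty$. If $m^*$ is finite, then for every $\eta>0$ some almost-sure winning randomized strategy with $k+1$ memory states has margin at least $m^*-\eta$.

*Proof.* Lemma 3 gives $m^*\ge{\rm val}(\mathcal T)$ for every tree. Conversely, let an almost-sure winning strategy have margin $m$. Apply Lemmas 4 and 5 with the floor $t+m$. For every $\eta>0$ they give a tree whose value, for the floor $t$, is at least $m-\eta-\eta/(1-\gamma)$. There are finitely many trees, so one has value at least $m$. For the last claim, take $\sigma_\rho$ for an optimal tree and small $\rho$. ∎

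Thus every tolerance $\varepsilon>\varepsilon^*$ is met with $k+1$ memory states, and no strategy meets a tolerance $\varepsilon<\varepsilon^*$.

**Theorem 2.** If finite, $m^*$ is a computable rational number of polynomial bit size. With the floor as part of the input, deciding $m^*\ge0$ is NP-complete.

*Proof.* Along a branch of a tree, fix in each equation (2) a term that attains the optimum. This gives a nonsingular linear system in at most $n(k+1)$ unknowns, with coefficients of polynomial size. By Cramer's rule every $V_\alpha(s)$ has polynomial size, and so does $m^*$. One can therefore guess a tree and its values, and verify (T1)–(T3), (2) and $V_\alpha\ge t$. Enumerating the trees computes $m^*$.

With zero rewards and zero floor, $m^*\ge0$ says that the system wins almost surely. In deterministic games this is ordinary winning by Lemma 1(2), which is NP-hard to decide [8]. ∎

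## 5 Memory Requirements

Throughout this section $t=V^*$.

**The bound is tight.** Rabin games and discounted games each have memoryless solutions, but their combination can need every level of the tree.

**Theorem 3.** For every $k\ge1$ and $\gamma\in(0,1)$ there is a parity game with $k$ pairs and $\varepsilon^*=k$ in which every almost-sure winning strategy of regret below $k+\gamma^3/2$ needs at least $k+1$ memory states.

*Proof.* Put $\lambda=\gamma^3$. The initial state $s$ is the only system state. For $0\le j,l\le k$ the moves are as follows.

| From | Action | To | Reward |
|---|---|---|---|
| $s$ | $a_j$ | $e_j$ | $k-j$ |
| $e_j$ | $b_l$ | $f_l$ | $\gamma^2l$ |
| $f_l$, $l\ge1$ | | $s$ | $0$ |
| $f_0$ | | $s$ or $z$, each with probability $1/2$ | $0$ |
| $z$ | | $z$ | $(1-\gamma)k/(1-\lambda)$ |

The priorities are $2j+1$ at $e_j$, $2l$ at $f_l$ for $l\ge1$, $2$ at $z$, and $2k+1$ elsewhere. Always playing $a_k$ wins almost surely from every state, and $V^*(s)=V^*(z)=k/(1-\lambda)$.

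For $h$ ending in $s$ let $\Delta(h)=V^*(s)-v_\sigma(h)\ge0$. If $\sigma$ plays $a_j$ surely at $h$, then
$$\Delta(h)=j+\lambda\max_l\big(\theta_l\Delta(h_l)-l\big).\tag{3}$$
Here $h_l$ is the next visit to $s$ after $b_l$, $\theta_0=1/2$, and $\theta_l=1$ for $l\ge1$.

Consider the strategy that answers $b_l$ by $a_l$. If $z$ is not reached, then almost surely the least $l$ played infinitely often is positive, and the least recurring priority is $2l$. So this strategy wins. By (3), $\Delta=j$ when it is about to play $a_j$. The shortfall at other states is at most $k$. Hence $\varepsilon^*\le k$.

Now let $\sigma$ be a finite-memory almost-sure winning strategy, and consider the MDP it induces. For $j\ge1$, let $C_j$ be a reachable bottom component when the environment is restricted to $b_j$ and $b_k$. Its least even priority is $2j$, so $\sigma$ plays no $a_i$ with $i<j$ in $C_j$. Let $C_0$ be the whole reachable MDP.

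Within $C_j$, restrict the environment to $b_k$ and take a bottom component reachable from a node at $s$. There $\sigma$ plays $a_k$ surely. Let $h$ end at $s$ in this component. By (3), $\Delta(h)\ge k$, so Theorem 1 gives $\varepsilon^*=k$.

If $\sigma(h_j)$ used only actions $a_i$ with $i>j$, then $\Delta(h_j)\ge j+1$, and (3) would give $\Delta(h)\ge k+\lambda/2$. So if the regret is below $k+\lambda/2$, then $\sigma(h_j)$ uses some $a_i$ with $i\le j$. As $h_j$ ends in $C_j$, the least index it uses is exactly $j$. Thus $\sigma$ uses $k+1$ different distributions at $s$. ∎

**Vanishing regret.** For the next two results we adopt the setting of [16]: the system wins almost surely from every state, and $I=S$. Then $V^*$ is the discounted value of $G$. An action is *optimal* if $Q(s,a,V^*)=V^*(s)$.

**Theorem 4.** In this setting, $\varepsilon^*=0$ if and only if some memoryless almost-sure winning strategy gives positive probability to an optimal action at every system state.

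*Proof.* Given such a strategy, keep its supports and give an optimal action probability at least $1-\rho$. The end components do not change, and the regret is at most $\rho M/(1-\gamma)$. This direction is due to [16].

Conversely, take a tree of value $0$. Then $V^*\le V_\alpha\le V_r=V^*$ on $X_\alpha$, so $g_{p(s)}(s)$ is optimal. Mix this action with $c(s)$ at each system state $s$.

Suppose an end component of this memoryless strategy had a non-winning state set $C$. Apply Lemma 2 to $c$ and the component's environment actions, obtaining $\beta$. For $s\in X_\beta$ we have $X_{p(s)}\subseteq X_\beta$, so $C\cap X_\beta$ is also closed under $g_{p(s)}(s)$. This contradicts strong connectivity. ∎

So when the condition of [16] fails, infinite memory does not give vanishing regret either.

**Memoryless strategies for a given tolerance.** Restricting to memoryless strategies does not make the problem easier.

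**Proposition 1.** In the same setting, deciding whether a memoryless almost-sure winning strategy has regret below a given $\varepsilon$ is NP-complete, even for one pair and $\gamma=1/2$.

*Proof.* For membership, guess the supports. They determine whether the strategy wins, which can be checked on end components in polynomial time. The values attainable with these supports approach, at all states simultaneously, the value of the discounted game restricted to them. Guess and verify this value and $V^*$.

For hardness, take a CNF formula. The system must visit *bad* states finitely often, and rewards are $1$ unless stated otherwise.

- Each literal $\ell$ is a system state. It can *stay* (a self-loop with reward $1/2$), return to $\ell$ through a bad state, or move to $\neg\ell$ through a bad state.
- Each clause has a system state $u$ and an environment state $e$. From $u$ the system moves to $e$ either directly, with reward $0$, or through a bad state.
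- At $e$ the environment either returns to $u$, with reward $5$, or moves to a system state that selects a literal of the clause.

Here $V^*\equiv2$. A memoryless winning strategy must move directly at every $u$. For each variable, it must stay surely at one of the two literals at least. The shortfall at such a literal is $1$. The shortfall at $u$ is $1+\delta/8$, where $\delta$ is the expected shortfall at the selected literal.

If the formula is unsatisfiable, the strategy stays surely at all literals of some clause, so its regret is at least $9/8$. If it is satisfiable, stay at the false literals and select true ones. At a true literal, return with probability $1-\rho$ and move to the negation with probability $\rho$. This wins, and the regret tends to $1$ as $\rho\to0$. Take $\varepsilon=17/16$. ∎

**Remark 1.** The infimum $\varepsilon^*$ is attained with finite memory in Theorem 3. It is not attained in the game of [16, Fig. 1], where $\varepsilon^*=0$. In Example 1 it is attained only with infinite memory, as we now show.

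A finite-memory winning strategy reaches a bottom component containing $s$ but not $b$. There it pays surely and later pays again, so its regret exceeds $1$. By Theorem 1, $\varepsilon^*\ge1$.

Now skip with probability $2^{-i}$ at the $i$-th visit to $s$, and then wait at $u$ until the next visit is discounted by at most $2^{-i}$. This wins by the Borel–Cantelli lemma. The shortfall at the $i$-th visit is at most $(1-2^{-i})+2^{-i}\Delta'$, where $\Delta'$ bounds the shortfall at the next visit. Induction on a finite horizon shows that the regret is at most $1$.

## 6 Synthesis for Parity Objectives

Although promises are real numbers, for parity games Problem 1 reduces to a nested fixpoint over *sets of states*. Put $E_0=F_0=\emptyset$, and recall that $E_0\subseteq E_1\subseteq\dots\subseteq E_k$.

**A monotone operator.** Let $U=(X_0,Y_0,\dots,X_k,Y_k)$ be a tuple of subsets of $S$. An action $a$ at $s$ *advances at level $l$* if $s\notin E_l$ and, in addition, $s\in F_l$ or ${\rm Post}(s,a)$ meets $Y_l$.

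A *$U$-promise* is a tuple of maps $w_0,\dots,w_k:S\to[0,M]\cup\{-\infty\}$ such that, whenever $w_j(s)$ is finite:

- **(P1)** $s\in X_j\setminus E_j$ and $w_j(s)\ge t(s)$;
- **(P2)** if $s\in S_{\rm sys}$, then $w_j(s)\le Q(s,a,w_j)$ for some $a$;
- **(P3)** if $s\in S_{\rm env}$, then for every $a$ there is $l\le j$ with $w_j(s)\le Q(s,a,w_l)$, where $l=j$ or $a$ advances at level $l$.

The pointwise supremum $w^U$ of all $U$-promises is a $U$-promise, and it grows with $U$.

Call an action $a$ at $s$ *good* if it advances at some level $l$ for which $Q(s,a,w^U_l)$ is finite. Let $\Phi(U)$ consist of the states $s$ with $w_0^U(s)$ finite at which some action is good (for $s\in S_{\rm sys}$) or all actions are good (for $s\in S_{\rm env}$). Then $\Phi$ is monotone. Define
$$Z=\nu X_0\,\mu Y_0\cdots\nu X_k\,\mu Y_k.\ \Phi(U).$$

**Lemma 6.** $\Phi(U)$ can be computed in polynomial time by solving $O(n(k+1))$ discounted games of polynomial size.

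*Proof.* Start with the pairs $(s,j)$ such that $s\in X_j\setminus E_j$. Repeatedly delete a pair if (P2) or (P3) cannot be met using only successors among the remaining pairs.

What remains is a discounted game. At system states the system chooses $a$. At environment states the environment chooses $a$, and the system then chooses $l$ as in (P3). Solve this game, delete the pairs whose value is below $t(s)$, and repeat.

At every stage $w^U$ satisfies the Bellman inequalities of the current game on its domain. So it is bounded by the value, and no pair in its domain is deleted. When the deletions stop, the value is a $U$-promise and hence equals $w^U$. ∎

We use the following known description of nested fixpoints. A *justification* of $Z'\subseteq S$ assigns to each $z\in Z'$ a tuple $U(z)$ of subsets of $Z'$ with $z\in\Phi(U(z))$, subject to one condition. Draw an edge $z\to z'$, labelled by a variable, whenever $z'$ belongs to that component of $U(z)$. On every cycle, the outermost label must be a $\nu$-variable.

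**Lemma 7** ([5, 11]). For a monotone set function and any nesting of fixpoints, the nested fixpoint is the largest set with a justification. It can be computed, with a progress measure that yields a justification, in time quasi-polynomial in the numbers of elements and variables, counting each evaluation of the function as one step.

**Lemma 8.** $m^*\ge0$ if and only if $I\subseteq Z$. In that case a ranking tree of nonnegative value can be computed in polynomial time from a justification of $Z$, given a solver for discounted games.

*Proof.* **From a tree to a justification.** Suppose $m^*\ge0$, and take a tree of nonnegative value. Let the *level* of an inner node be the index of its pair, with level $0$ at the root. By (T1), levels increase strictly along branches.

For a leaf $z$ and an ancestor $\alpha$ of level $j$, let the component $X_j$ of $U(z)$ be $X_\alpha$. Let $Y_j$ consist of the leaves in the children of $\alpha$ that precede the child containing $z$. Let $w_j$ equal $V_\alpha$ on $X_\alpha$ and $-\infty$ elsewhere. At unused levels take empty sets and $w_j\equiv-\infty$.

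This $w$ is a $U(z)$-promise. Conditions (P1) and (P2) are immediate, as is (P3) for $a\in A_\alpha(s)$. Any other environment action at $s\in X_\alpha$ is anchored at a proper ancestor $\beta$ of $\alpha$. Since $s$ and $z$ lie in the same child of $\beta$, the action advances at the level of $\beta$. Moreover $V_\alpha(s)\le V_\beta(s)\le Q(s,a,V_\beta)$. By (T2) and (T3), it follows that $z\in\Phi(U(z))$.

Suppose a cycle has outermost label $Y_j$. Let $\alpha$ be the level-$j$ ancestor of the source of one of its $Y_j$-edges. From a leaf below $\alpha$, an edge of higher level stays in the same child of $\alpha$, while a $Y_j$-edge moves to an earlier child. No such cycle exists. Hence $I\subseteq X_r\subseteq Z$.

**From a justification to a witness.** Suppose $I\subseteq Z$. Fix a justification, and write $X_j^z$, $Y_j^z$ and $w^z$ for the data associated with $U(z)$. For $s\in Z$, fix a good action $c(s)$ with respect to $U(s)$ if $s$ is a system state. For each good action $a$, fix a level ${\rm lev}(s,a)$ that shows it is good.

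The nodes of the witness are the triples $(s,z,j)$ with $z\in Z$ and $w_j^z(s)$ finite. The label is $s$, which lies in $X_j^z\subseteq Z$, and the promise is $w_j^z(s)$. There are two kinds of moves.

- With probability $1-\rho$ the move is *regular*. The system plays the action from (P2), leading to $(s',z,j)$. An environment action leads to $(s',z,l)$, with $l$ from (P3).
- With probability $\rho$ the move is a *restart*. The action $a$ is $c(s)$ or the environment's choice, and it leads to $(s',s,{\rm lev}(s,a))$.

The nodes $(s,s,0)$ cover $I$, and (W1) and (W2) hold for any $\eta\ge\rho M$.

To prove (W3), let $D$ be an end component, and let $j$ be the least third coordinate in $D$. By (P1), the labels of $D$ avoid $E_j$. Suppose they also avoid $F_j$.

Let $\pi(z)$ be the largest number of $Y_j$-edges on a path from $z$ that uses only $Y_j$ and variables inside it. This number is finite by the cycle condition, and
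$$z'\in X_l^z,\ l>j\ \Longrightarrow\ \pi(z')\le\pi(z),\qquad z'\in Y_j^z\ \Longrightarrow\ \pi(z')<\pi(z).$$
Let $\pi_0$ be the least value of $\pi$ on the labels of $D$. We note:

$(*)$ If $\pi(z)\le\pi_0$, no action used in $D$ advances at level $j$ with respect to $U(z)$.

Indeed, such an action would have a successor in $Y_j^z$. That successor would be a label of $D$ with $\pi<\pi_0$.

Let $D'$ consist of the nodes $(s,z,l)\in D$ with $l>j$ and $\pi(z)\le\pi_0$. By $(*)$, every restart in $D$ from a label $s$ with $\pi(s)=\pi_0$ leads into $D'$. So $D'$ is nonempty.

For $(s,z,l)\in D'$ we have $\pi(s)\le\pi(z)\le\pi_0$, so its restarts stay in $D'$. Its regular moves keep $z$, and by $(*)$ they do not drop to level $j$. Hence $D'$ is closed, and $D'=D$. This contradicts the choice of $j$. So the labels of $D$ meet $F_j$, and (W3) holds.

The witness has at most $n^2(k+1)$ nodes, and its graph does not depend on $\rho$. Lemma 5 therefore produces one tree that works for all $\rho>0$. Its value is nonnegative, and $m^*\ge0$ by Theorem 1. ∎

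**Synthesis.** We can now solve both problems for parity games.

**Algorithm 1.** *Input:* a parity game with rewards, a floor $t$, and $\eta>0$.

1. Compute $Z$ for the zero floor. If $I\not\subseteq Z$, report $m^*=-\infty$ and stop.
2. Find $m^*$ by binary search, testing floors $t+m$ with Lemma 8. Recover it exactly from the size bound in Theorem 2.
3. For the floor $t+m^*$, compute a justification of $Z$ and convert it into a ranking tree.
4. Solve (2) from the root downwards. Each instance is a discounted game in which the environment may also stop and pay the parent's value.
5. Return $m^*$ and $\sigma_\rho$, with $\rho M/(1-\gamma)\le\eta$.

**Theorem 5.** For finite turn-based stochastic parity games, deciding $m^*\ge0$ is in NP $\cap$ coNP. Given a solver for discounted games, Algorithm 1 solves Problems 1 and 2 in quasi-polynomial time, and in polynomial time for fixed $k$.

*Proof.* The value of a discounted game can be guessed and checked against its Bellman equations. By Lemma 6, every evaluation of $\Phi$ thus has a polynomial certificate. A justification of $Z$ certifies $I\subseteq Z$.

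The complement of $Z$ is the nested fixpoint, with $\mu$ and $\nu$ exchanged, of the monotone function $U\mapsto S\setminus\Phi(\overline U)$. Here $\overline U$ complements each component. A justification for this function certifies $I\not\subseteq Z$.

The correctness and running time of the algorithm follow from Lemmas 3 and 6–8. For fixed $k$, plain fixpoint iteration needs only polynomially many evaluations. ∎

The solver cannot be avoided. With a trivial parity condition and a floor that is zero except at a fresh initial state, Problem 1 is the value problem for discounted games.

Two recent preprints bear on the running time. Discounted games reduce to stochastic mean-payoff games [4], for which [14] gives a quasi-polynomial algorithm. With that algorithm, Algorithm 1 runs in quasi-polynomial time without an oracle. Also, $\Phi$ is used only as a black box, so the polynomial query bound announced in [19] would make the number of discounted games needed to compute $m^*$ polynomial. None of our theorems depends on these preprints.

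## 7 Conclusion

We determined how close to optimal an almost-sure winning strategy can remain throughout a run of a turn-based stochastic Rabin game with discounted reward. The answer is the value of a tree of nested discounted games. It is approached with $k+1$ memory states, this number is optimal, and computing the answer for parity conditions reduces to quasi-polynomially many discounted games.

One tolerance per game remains undecided, namely $\varepsilon=\varepsilon^*$. Remark 1 shows that deciding it must take infinite memory into account. The corresponding questions for deterministic strategies and for concurrent games are also left open.
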